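# Sizing Linear Recurrent Units for POMDPs Derived from Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) turn each regular language into a POMDP, show that Transformers struggle on these environments, and recommend the deep Linear Recurrent Unit (LRU) instead. We determine how large an LRU must be to solve their tasks. At horizon $n$, with ReLU activations, polynomial weights and an inverse-polynomial action gap, the optimal number of neurons is $\Theta(1)$ for EVEN PAIRS, $\Theta(\log\log n/\log\log\log n)$ for PARITY, and $\Theta(\log n/\log\log n)$ for SYM(5). The last bound suffices for every regular language and is already necessary for a flip-flop. Without any restriction on precision, a single LRU solves a regular language's POMDP at all horizons exactly when the language is in $\mathsf{AC}^0$. The impossibility half extends to linear attention, RWKV, RetNet and Mamba. All results are unconditional.

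## 1 Introduction

An agent in a partially observable environment must summarize its history, usually with a sequence model. To compare such models, Lu et al. (2024) associate a POMDP $\mathcal M^L$ with every regular language $L$. They distinguish *fitting*, which means solving the truncation $\mathcal M^L(n)$, from *generalization*, which means solving $\mathcal M^L$ itself. They prove a limitation of Transformers of each kind.

Their remedy is the LRU, which alternates time-invariant linear recurrences with pointwise networks. It does well in their experiments, although they note that it has no guarantee on regular languages. Since a large enough network fits any finite horizon, the question is quantitative: *how many neurons does an LRU need as the horizon grows, and when is one finite network enough?*

We make three contributions.

- We determine the optimal size, up to constant factors, for all three regular-language tasks of Lu et al. For PARITY it is exponentially below the usual $O(\log n)$ construction.
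- We show that $O(\log n/\log\log n)$ neurons fit every regular language, and that a language in $\mathsf{AC}^0$ needs this many. Circuit complexity therefore does not rank tasks by their cost to an LRU.
- We characterize generalization at unlimited precision. The lower bound covers every linear recurrent architecture that Lu et al. list, with all the usual activations.

## 2 Related Work

**Limitations of linear RNNs.** The LRU is due to Orvieto et al. (2023). Merrill et al. (2024) place such models in $\mathsf{TC}^0$, which excludes SYM(5) at constant depth if $\mathsf{TC}^0\ne\mathsf{NC}^1$. The closest work is Sarrof et al. (2024). At finite precision, they characterize nonnegative gating by the star-free languages and exclude PARITY for time-invariant gates of rational angle. Grazzi et al. (2025) and Khavari et al. (2025) extend the PARITY obstruction, again at finite precision. Nowak et al. (2026) study how expressivity depends on the arithmetic model. We obtain tight growth rates, and an obstruction that needs no precision assumption.

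**Constructions and characterizations.** Liu et al. (2023a) simulate automata in logarithmic depth, and Liu et al. (2023b) introduce the flip-flop benchmark. Alsmann et al. (2026) translate temporal logics into state space models. Knorozova and Ronca (2024) relate cascades of sign or tanh neurons with positive recurrent weights to star-free languages. For softmax attention, Kozachinskiy et al. (2026) compute PARITY with a causal Transformer, and Yang et al. (2026) characterize the regular languages in C-RASP.

**Borrowed techniques.** We use uncomputation (Bennett, 1973), table lookup in the Four Russians style, and the counting of polynomial pieces (Telgarsky, 2016). The step from slow growth to an almost invariant set is the classical Følner argument. The bound for SYM(5) uses an elementary case of interleaved products (Gowers and Viola, 2015). The generalization bound adapts the influence estimate for monotone functions to cascades of monotone branching programs (Meka and Zuckerman, 2010).

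## 3 Preliminaries

**POMDPs derived from regular languages.** In $\mathcal M^L$ the agent observes a random word $w$ followed by $\#$. It is rewarded if its last action correctly says whether $w\in L$. Every word has positive probability, and in $\mathcal M^L(n)$ episodes have at most $n$ steps.

As in the experiments of Lu et al. on these tasks, the model receives only observations and acts greedily. It computes $\Delta(w)=Q(\text{accept})-Q(\text{reject})$ and accepts when $\Delta(w)>0$. We call $|\Delta(w)|$ the *action gap*. An agent *solves* the POMDP if it is right on every word.

**Tasks.** EVEN PAIRS asks whether the first and last bits agree. PARITY asks whether the number of ones is even. SYM(5) is $((0+1)^3(01^*0+1))^*$, with syntactic monoid $S_5$. FLIP-FLOP is $\{0,1,\bot\}^*1\bot^*$.

**Definition 3.1 (LRU network).** A network of size $s$ is a list of $s$ neurons. The input $u_t$ of a neuron is an affine combination of the one-hot current symbol and the real and imaginary parts of earlier neurons at time $t$. A neuron is either

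- a ReLU, $z_t=\max(u_t,0)$, with real coefficients; or
- recurrent, $z_t=\lambda z_{t-1}+u_t$, with complex coefficients, $z_0=0$ and $|\lambda|<1$.

The output $\Delta$ is a real affine combination of the neurons at the step that reads $\#$.

This describes stacks of LRU layers with ReLU blocks, skip connections and a ReLU $Q$-head. Logarithms are binary, and $[E]$ is the indicator of $E$.

## 4 Limitations of LRU in Partially Observable RL

### 4.1 Limitations in Fitting: Solving $\mathcal M^L(n)$

Lu et al. study fitting at logarithmic precision. We keep arithmetic exact and impose the corresponding bounds on magnitudes. Fix a sufficiently large constant $C$. Let $s_L(n)$ be the least size of an LRU network that solves $\mathcal M^L(n)$ with coefficients of modulus at most $n^C$ and action gap at least $n^{-C}$.

**Theorem 4.1.** *The following upper bounds hold.*

1. *For EVEN PAIRS, $s_L(n)=O(1)$.*
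2. *For PARITY, $s_L(n)=O(\log\log n/\log\log\log n)$.*
3. *For every regular $L$, $s_L(n)=O(\log n/\log\log n)$.*

**Proof idea.** A network can spend time in place of neurons. With $D$ accumulators it finds the parity of a number below $b^D$ in $Db$ steps. The symbols arriving meanwhile form a much shorter instance, which is handled at a finer time scale. All scales share the same accumulators, because a fine computation can interrupt a coarse one and then undo its own work. For general $L$, the scales share a scanner that cycles through a multiplication table. Details are in Appendix B.2.

**Theorem 4.2.** *Let $L$ be regular.*

1. *If $L\notin\mathsf{AC}^0$, then $s_L(n)=\Omega(\log\log n/\log\log\log n)$.*
2. *For FLIP-FLOP, $s_L(n)=\Omega(\log n/\log\log n)$.*
3. *If the syntactic monoid of $L$ contains a non-solvable group, then $s_L(n)=\Omega(\log n/\log\log n)$.*

**Proof idea.** Each recurrent neuron forgets at one time scale, $1/(1-|\lambda|)$. Over a range of scales at which no neuron forgets, the network is a reversible machine with few states. Such a machine cannot keep overwriting a bit. It also has a long chain of histories along which the count increases by one while the output follows a low-degree polynomial, so it cannot count modulo $p$. Part 3 eliminates recurrent neurons one at a time by pigeonhole. Details are in Appendix B.3.

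The bounds match on all four tasks.

| Task | Circuit class | Optimal size $s_L(n)$ |
|---|---|---|
| EVEN PAIRS | $\mathsf{AC}^0$ | $\Theta(1)$ |
| PARITY | $\mathsf{TC}^0\setminus\mathsf{AC}^0$ | $\Theta(\log\log n/\log\log\log n)$ |
| SYM(5) | $\mathsf{NC}^1$-complete | $\Theta(\log n/\log\log n)$ |
| FLIP-FLOP | $\mathsf{AC}^0$ | $\Theta(\log n/\log\log n)$ |

The first three rows confirm the order in which Lu et al. rank their tasks. The last shows that, for an LRU, this order does not extend to the surrounding circuit classes.

### 4.2 Limitations in Generalization: Solving $\mathcal M^L$

We now remove the bounds on weights and gaps, and enlarge the architecture. Call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field. By Wilkie (1999), this can include everything built from arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$. Thus ReLU, GELU, gated units and normalization are tame. Sine and floor are not, and either would turn a counter into PARITY.

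**Definition 4.3 (tame linear RNN).** The state consists of complex registers $h^1,\dots,h^k$, updated by
$$h^j_t=\lambda_j\,g_j\,h^j_{t-1}+b_j .$$
Here $g_j\ge0$ and $b_j$ are tame functions of the current symbol, a vector $\theta_t$, and $h^1_{t-1},\dots,h^{j-1}_{t-1}$. At the last step, $\Delta$ is a tame function of $\theta_t$ and $h_{t-1}$. These functions form the *architecture*. The numbers $\lambda_j\in\mathbb C$, the initial state and the sequence $(\theta_t)$ are unrestricted *parameters*.

The vector $\theta_t$ can hold all weights and any positional embedding. Current values of earlier registers are then tame functions of the listed arguments, so layers can be stacked. The definition covers the LRU, Mamba, and the recurrences given for FART, FWP, RWKV and RetNet in Table 1 of Lu et al.

**Theorem 4.4.** *For a regular language $L$, the following are equivalent.*

1. *$L\in\mathsf{AC}^0$.*
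2. *A single LRU network solves $\mathcal M^L$.*
3. *Some tame architecture solves every $\mathcal M^L(n)$, with parameters that may depend on $n$.*

*Moreover, every tame architecture has accuracy at most $1/2+o(1)$ on uniformly random PARITY words of length $n$, uniformly over its parameters.*

**Proof idea.** A greedy head reads only a sign, so exponentially small signals can carry truth values. This suffices to evaluate temporal logic. Conversely, in a rotating frame each real coordinate is nondecreasing in its own previous value. Cell decomposition turns the model, exactly, into a finite cascade of order-preserving programs. Some input bit must have small influence on such a cascade. Details are in Appendix B.4.

The construction has gap $2^{-O(t)}$ at time $t$. By Theorem 4.2(2), an inverse-polynomial gap is impossible in general.

## 5 Combining Attention and Linear Recurrence

Lu et al. reach linear RNNs by linearizing attention. By Theorem 4.4, no fixed model of this kind solves PARITY. Keeping one softmax head changes the answer, by a positional lookup like that of Kozachinskiy et al. (2026).

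**Proposition 5.1.** *A fixed linear recurrent network with eigenvalues $\pm1$, followed by one causal softmax head, solves $\mathcal M^{\mathrm{PARITY}}$ with action gap at least $1/10$.*

*Proof.* The recurrences supply $t$, $t^2$, $(-1)^{t-1}$ and the number $c_t$ of ones. Give position $i$ the score $2(c_t+1)i-i^2$ and the value $(-1)^{i-1}$. The attention weights are proportional to $e^{-(i-c_t-1)^2}$, and $c_t+1\le t$ when $\#$ is read. Since $2\sum_{j\ge1}e^{-j^2}<0.78$, the output has sign $(-1)^{c_t}$ and modulus at least $0.22/1.78$. ∎

## 6 Conclusion

An LRU fits PARITY with very few neurons, yet no fixed LRU solves it at all horizons, at any precision. FLIP-FLOP behaves in the opposite way. One network solves it at unlimited precision, but it is as expensive as any regular language when weights and gaps are polynomially bounded.

These results have limits. The size bounds are asymptotic and concern ReLU networks, and we do not determine $s_L(n)$ for every regular language. The failure horizon given by Theorem 4.4 is enormous. Finally, it matters that actions are not fed back, since an agent that sees its previous action can store the parity there.

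## A Additional Background and Notation

States always belong to the minimal DFA of $L$. Any two are distinguished by a suffix of length $O(1)$. We write $qu$ for the state reached from $q$ on the word $u$.

**Fact A.1** (Barrington et al., 1992). For regular $L$, the following are equivalent:

- $L\in\mathsf{AC}^0$.
- $L$ is first-order definable with order and the predicates $t\equiv i\pmod m$.
- There is no $k$ for which the transformations induced by words of length $k$ include a nontrivial group.

Suppose $L\notin\mathsf{AC}^0$. Take words $u,e$ of equal length inducing a non-identity element and the identity of such a group. Some state $q$ then lies on a cycle $q,qu,qu^2,\dots$ of length $p\ge2$ whose states are all fixed by $e$. Let $\alpha$ reach $q$, and let $\beta$ distinguish $q$ from $qu$. We call $(\alpha,u,e,\beta)$ a *counting witness*.

**Fact A.2** (Kamp, 1968; Gabbay et al., 1980). Every set of nonempty words that is first-order definable with order is defined, at the last position, by a formula built from letters, Boolean connectives and $\mathsf S$. Here $\phi\,\mathsf S\,\psi$ holds at $t$ if $\psi$ holds at some $i<t$ and $\phi$ holds strictly between $i$ and $t$.

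Call a finite partition of $\mathbb R^k$ into cells *cylindrical* if two conditions hold. For each $\ell$, the projections of the cells to the first $\ell$ coordinates partition $\mathbb R^\ell$; these are the *level-$\ell$ cells*. Also, the level-$\ell$ cells above a level-$(\ell-1)$ cell cut every vertical line above it into intervals or points, always in the same order. A cell's place in this order is its *rank*.

**Fact A.3** (van den Dries, 1998, Chapter 3). Given finitely many tame subsets of $\mathbb R^a\times\mathbb R^k$, there are finitely many tame sets whose nonempty fibres over each $\theta\in\mathbb R^a$ form a cylindrical partition of $\mathbb R^k$. The fibre of each given set is a union of cells.

## B Theoretical Results

Throughout, $n$ is large, and constants may depend on $L$ and $C$.

### B.1 Building Blocks

**Lemma B.1.** *Let $0<\kappa<1$. A network with eigenvalues $|\lambda|\le1$ can be converted into an LRU network, with $O(1)$ more neurons, in which every signal is multiplied by $\kappa^t$.*

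*Proof.* A neuron with eigenvalue $\kappa$ and input $1-\kappa$ outputs $1-\kappa^t$. For an input bit $b$, we have $\kappa^tb=\operatorname{ReLU}(\kappa^t+b-1)$. Substitute these for the constants and inputs, and replace each $\lambda$ by $\kappa\lambda$. The claim follows from positive homogeneity of ReLU. ∎

Taking $\kappa=1-1/n$ costs at most a factor of $4$ in the gap at horizon $n$. Our constructions may therefore use $|\lambda|=1$.

Set all signals to zero at times $t\le0$. Define the *hold* and the *delayed hold* by
$$H_my(t)=y(m\lfloor t/m\rfloor),\qquad K_my(t)=y(m\lfloor t/m\rfloor-m).$$

**Lemma B.2.** *For polynomially bounded signals and periods, each of the following takes $O(1)$ neurons with polynomial coefficients.*

1. *A prefix sum, the product of a bit and a signal, a comparison with inverse-polynomial margin, or a function of $O(1)$ bits.*
2. *The signals $[m\mid t]$ and $t\bmod m$.*
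3. *The signals $H_my$ and $K_my$, within any prescribed inverse-polynomial error.*

*Proof.* (1) Prefix sums use $\lambda=1$. If $|y|\le M$, then $by=\operatorname{ReLU}(y-M+2Mb)-Mb$. The quantity $(\operatorname{ReLU}(y)-\operatorname{ReLU}(y-\gamma))/\gamma$ lies in $[0,1]$ and equals $[y>0]$ unless $0<y<\gamma$. Boolean functions follow.

(2) With $\omega=e^{2\pi i/m}$, eigenvalue $\omega$ and input $1-\omega$ give $1-\omega^t$. Its real part is zero if $m\mid t$ and $\Omega(m^{-2})$ otherwise. Also $t\bmod m=t-m\sum_{i\le t}[m\mid i]$.

(3) Feed $[m\mid t]y_t$ to a neuron $z$ with eigenvalue $\delta^{1/m}$. At multiples of $m$,
$$y'_t:=(z_t-y_t)/\delta=y_{t-m}+O(\delta M).$$
The prefix sum of $[m\mid t](y_t-y'_t)$ telescopes to $H_my+O(n\delta M)$. Applying this hold to $[m\mid t]y'_t$ gives $K_my$. ∎

Below, all signals are bounded by one fixed polynomial, and bits are restored exactly by a comparison after each hold. Hence neither coefficients nor errors compound.

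### B.2 Proof of Theorem 4.1

**Part 1.** For input bits $x_t$, the prefix sum of $[t=1]x_t$ retains the first bit. The signal $K_1x$ supplies the bit preceding $\#$. ∎

**Part 2.** Put
$$D=4\lceil\sqrt{\log\log n}\rceil,\qquad b_1=4D,\qquad b_{j+1}=\min(b_j^{D/4},n).$$
Let $h$ be the first index with $b_h=n$. Then $h+D=O(\log\log n/\log\log\log n)$.

Set $N_j=2Db_j+2\le b_j^2$, $m_0=1$ and $m_j=N_1\cdots N_j$. The numbers $b_1,\dots,b_{h-1}$ at least square at each step. For $j<h$ this gives
$$m_j<b_j^4,\qquad m_{j+1}<b_j^{4+D/2}\le b_j^D .$$
Also $m_h>n$ and $m_1\cdots m_h\le n^{14}$. Abbreviate $H_{m_j},K_{m_j}$ to $H_j,K_j$.

*Reduction to jobs.* Let $c$ be the running count of ones, and define
$$d_j=c-K_jc\in[0,2m_j),\qquad \pi_j=K_jc\bmod2 .$$
Then $\pi_h=0$, and modulo 2,
$$\pi_j\equiv K_j\pi_{j+1}+K_jd_{j+1},\qquad c\equiv\pi_1+d_1. \tag{1}$$

For $j<h$, the integer $Y_j=H_jd_{j+1}$ is constant between consecutive multiples of $m_j$. We compute it within $1/100$ using $O(1)$ neurons. *Job $j$* must emit the bit $Y_j\bmod2$ once, strictly between each two such multiples.

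If $O_j$ is the prefix sum of these emissions, then $K_jd_{j+1}\bmod2=H_jO_j-K_jO_j$. The parity of $d_1=O(D^2)$ takes $O(\log D)$ compare-and-subtract steps. Given the jobs, (1) therefore yields PARITY with $O(h+D)$ neurons.

*One job in isolation.* Job $j$ is active when $m_{j-1}\mid t$ and $m_j\nmid t$. At most one job is active at a time. Its step number $e=(t\bmod m_j)/m_{j-1}$ runs from $1$ to $2Db_j+1$. Put $e'=\min(e,N_j-e)$.

Define
$$w_{j,d}=2\min(b_j^{D-d},n),\qquad \rho_0=Y_j,\qquad \rho_d=\rho_{d-1}\bmod w_{j,d}.$$
We have $Y_j<w_{j,0}$ and $w_{j,d-1}\le b_jw_{j,d}$. So each quotient is below $b_j$, and $\rho_D=Y_j\bmod2$.

When $e'=(d-1)b_j+r$ with $1\le d\le D$ and $1\le r\le b_j$, the job tests whether $\rho_{d-1}\ge rw_{j,d}$. If so, it adds $w_{j,d}$ to accumulator $d$ in the first half of the run, and subtracts it in the second half. In both halves, $\rho_{d-1}$ equals $Y_j$ minus the first $d-1$ accumulators. At the middle step the job emits $\rho_D$. At the end every accumulator is restored.

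*Sharing the accumulators.* Define gains $\Gamma_{h-1}=1$ and $\Gamma_{j-1}=16m_{j+1}\Gamma_j$. They are polynomially bounded. All jobs use the same prefix-sum neurons $A_1,\dots,A_D$, and job $j$ multiplies its increments by $\Gamma_j$. With $a_j$ the activity bit of job $j$, set
$$Z_d=\sum_j\Gamma_ja_jY_j-A_1-\dots-A_d .$$
Implement the test as $Z_{d-1}>\Gamma_j(rw_{j,d}-\frac12)$ and the emission as $[Z_D>\Gamma_j/2]$.

We check by induction on time that every job behaves as in isolation. When job $j$ is active, every job of smaller index is between runs and has net contribution zero. An unfinished job $i>j$ contributes between $0$ and $2m_{i+1}\Gamma_i=\Gamma_{i-1}/8$ to any partial sum of accumulators. These contributions total at most $\Gamma_j/4$. So the tested value, divided by $\Gamma_j$, is within $1/4+1/100$ of the intended integer. Every comparison is thus correct with constant margin, and the increments are exact.

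*Size.* Each job needs $O(1)$ control neurons, for $a_j$, $a_je'$, its direction and its middle step. For a fixed stage $d$, the active job's value of $r$, bound $b_j$, threshold and increment are affine combinations of the signals $a_j$ and $a_je'$. Stage $d$ therefore needs only $O(1)$ neurons, with its comparison gated off when unused. It reads only $A_1,\dots,A_{d-1}$ among the accumulators, so the network is acyclic. The total size is $O(h+D)$. ∎

**Part 3.** Let $M$ be the transition monoid. Treat $\#$ and all times $t\le0$ as the identity, and encode the identity by zeros. Write $x(a,b]$ for the product of the symbols at times in $(a,b]$. Multiplying two $M$-valued signals takes $O(1)$ neurons. Put $r=\lceil\sqrt{\log n}\rceil$.

*The scanner.* Choose a power of two $R=2^{O(r)}$ so that the bits of nonzero residues modulo $R$ encode each triple $(k,k',y)$ exactly once, field by field. Here $1\le k'\le k\le3r$ and $y\in M^{3r}$. Other residues are ignored. Number the elements of $M$ from zero, and put $\mu=4|M|$. From $t\bmod R$, a single group of $O(r)$ neurons computes
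$$k,\qquad k',\qquad y_k\cdots y_{k'},\qquad \operatorname{val}(y)=\sum_i\mu^{1-i}y_i .$$

*Window products.* Let $R\mid m$, and let $g$ be an $M$-valued signal. We claim that $O(1)$ further neurons deliver
$$g(\tau-km)\cdots g(\tau-k'm)$$
at each multiple $\tau$ of $m$, provided $k,k'$ are available throughout $(\tau-m,\tau)$.

Feed $[m\mid t]g(t)$ to a neuron $z$ with eigenvalue $\mu^{-1/m}$. During that interval,
$$H_mz=\sum_{i\ge1}\mu^{1-i}g(\tau-im).$$
The terms with $i>3r$ total at most $\mu^{1-3r}/4$, while distinct values of $\operatorname{val}$ differ by at least $\mu^{1-3r}=n^{-o(1)}$. Comparisons therefore detect when the scanner shows the right triple, which happens $m/R$ times in the interval. Emit its product at those times, take the prefix sum $O$, and read the answer from $H_mO-K_mO$.

*Coarse scales.* Let $m_j=Rr^j$, up to the first $m_h>n$. At multiples $\tau$ of $m_j$ we compute
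$$g_j(\tau)=x(\tau-2m_j,\tau-m_j],\qquad F_j(\tau)=x(0,\tau-2m_j].$$
The signal $g_{j+1}$ is the window product of $g_j$ with $(k,k')=(2r-2,r-1)$. The signal $F_h$ is the identity. The signal $F_j$ is $H_{m_{j+1}}F_{j+1}$ times the window product of $g_j$ with
$$k=2r-2+(\tau/m_j\bmod r),\qquad k'=1 .$$
Clocks supply this $k$, so each scale costs $O(1)$ neurons.

*Fine scales.* Let $e_i$ be the product of the last complete aligned block of length $2^i$. Then $e_0$ is the current symbol, $e_{i+1}=H_{2^{i+1}}((K_{2^i}e_i)\,e_i)$, and $g_0=K_Re_{\log R}$.

The full product $x(0,t]$ is $(H_RF_0)\,g_0\,e_{\log R}$, followed by those $e_i$ for which bit $i$ of $t\bmod R$ is one, in decreasing order of $i$. This takes $O(r)$ neurons. The total is $O(r+\log n/\log r)$. ∎

### B.3 Proof of Theorem 4.2

Fix a network as in the definition of $s_L(n)$. We may assume its size satisfies $s\le\log n$. Each neuron amplifies magnitudes and errors by at most $n^{O(1)}$. So signals are bounded by $2^{O(\log^2n)}$, and perturbations are amplified by at most that factor.

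Put $\eta=2^{-\log^3n}$ and $P=\lceil\log^5n\rceil$. Call a quantity *negligible* if it is at most $\eta\,2^{O(\log^2n)}$. Negligible perturbations of all neurons at all steps change no verdict. A vector of $s$ signals has at most $2^P$ possible roundings to a grid of mesh $\eta$.

Call $1/(1-|\lambda|)$ the *memory* of a recurrent neuron. Suppose no memory lies in $(m,m']$, where $P\le m<m'\le n$. Put $r=mP$ and modify the network as follows.

- A *fast* neuron, of memory at most $m$, outputs $\sum_{0\le i<r}\lambda^iu_{t-i}$.
- A *slow* neuron, of memory above $m'$, outputs $\lambda^t\zeta_t$, where $\zeta_t=\sum_{i\le t}\operatorname{round}_\eta(\lambda^{-i}u_i)$.

For fast neurons $|\lambda|^r\le e^{-P}$. For slow ones $|\lambda|^{-t}\le4$ when $t\le m'$. The modification is thus negligible on inputs of length at most $m'$, and we consider only these.

Let $\alpha$ be a word, and let $y_0,y_1$ be words of equal length $\ell\le mP^2$ with a common suffix of length $(s+1)r$. For a nonempty bit string $x$, write $\hat x=\alpha y_{x_1}y_{x_2}\cdots$. Let $\sigma(x)$ be the vector of slow sums $\zeta$ after $\hat x$.

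**Lemma B.3.** *Among strings $x$ of a given length, $\sigma(x)$ takes at most $2^P$ values and determines the output on every continuation. Moreover, $\sigma(xb)=\sigma(x'b)$ if and only if $\sigma(x)=\sigma(x')$.*

*Proof.* The count follows from the grid bound. Let the *window* of neuron $v$ consist of the last $(s+1-v)r$ steps of $\hat x$ and the continuation. We claim that its values on this window are determined by the continuation and the entries of $\sigma(x)$ with index at most $v$.

The symbols in the window are known. By induction, so are the earlier neurons, on windows at least $r$ steps longer. This settles ReLU and fast neurons. A slow sum is recovered forwards and backwards from its entry in $\sigma(x)$. The claim follows, and with it the assertion on outputs and the "if" direction.

If $\sigma(x)\ne\sigma(x')$, consider the first slow neuron at which they differ. It receives the same increments during $y_b$ in both runs, so the difference persists. ∎

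**Part 1.** Suppose no memory lies in $(m,m^K]$, where $K=4s+6$, $m\ge P$ and $m^K\le n$. Take a counting witness, and put $y_1=ue^k$ and $y_0=e^{k+1}$, with $k$ just large enough for Lemma B.3. Let
$$J=p(s+1)(5s\ell)^s .$$
Since $\ell\le m^3$, all words used below have length at most $(JP+4)\ell\le m^K$.

*A long chain.* Let $R_i=\sigma(\{0,1\}^i)$. Appending a bit gives injections $T_0,T_1:R_i\to R_{i+1}$. Since $|R_i|\le2^P$ and $(1+1/J)^J\ge2$, some $i\le JP+1$ satisfies
$$|R_{i+1}|<(1+1/J)|R_i| .$$
The partial injection $T_0^{-1}T_1$ is then undefined at fewer than $|R_i|/J$ points. It can therefore be iterated $J$ times from some point. We obtain $x^0,\dots,x^J\in\{0,1\}^i$ with
$$\sigma(x^j1)=\sigma(x^{j+1}0). \tag{2}$$

Equal values of $\sigma$ force equal DFA states. So the number of ones increases by one modulo $p$ from $x^j$ to $x^{j+1}$. Hence $\Delta(\hat x^j\beta)$ takes both signs among any $p$ consecutive indices $j$.

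*The output is nearly polynomial along the chain.* Continue each $\hat x^j$ by $y_0$, by $y_1$ and by $\beta\#$. Each neuron then gives at most $4\ell$ sequences indexed by $j$, one for each step of its windows.

We claim that there is an interval of at least $J/(5s\ell)^v$ indices on which all sequences of the first $v$ neurons are negligibly close to polynomials in $j$ of degree at most $v$. The input symbols do not depend on $j$, which starts the induction. There are three cases.

- A fast neuron takes fixed linear combinations of earlier sequences.
- For a ReLU, the polynomials approximating its inputs have at most $4s\ell$ sign changes in total. Keep the longest subinterval on which none changes sign.
- For a slow neuron, let $\zeta^j$ be its sum after $\hat x^j$. By (2), $\zeta^{j+1}-\zeta^j$ equals the sum of its increments during $y_1$ after $\hat x^j$, minus the sum during $y_0$ after $\hat x^{j+1}$. This is close to a polynomial of degree at most $v-1$. Summing over $j$ raises the degree by at most one. The other sequences are obtained from $\zeta^j$ by adding or subtracting increments and multiplying by $\lambda^t$.

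Since $J,\ell\le n$, each case turns an error $\epsilon$ into at most $n^{O(1)}(\epsilon+\eta)$. This proves the claim.

On $p(s+1)$ consecutive indices, $\Delta(\hat x^j\beta)$ therefore has the sign of a polynomial of degree at most $s$. That polynomial has $s+1$ sign changes, which is impossible.

Thus each interval $(P^{K^i},P^{K^{i+1}}]$ contained in $[1,n]$ contains a memory. There are at most $s$ memories, so $P^{K^{s+1}}>n$. Hence
$$(s+1)\log(4s+6)>\log(\log n/\log P),$$
which gives the bound. ∎

**Part 2.** Suppose no memory lies in $(m,mP^4]\subseteq[P,n]$. Take $y_b=b\bot^{\ell-1}$ and empty $\alpha$. Then $\sigma(x)$ determines the verdict on $\hat x$, and hence the last bit of $x$. By Lemma B.3 it also determines the previous value of $\sigma$, and so all of $x$.

Since $(P+1)\ell+1\le mP^4$, this makes $\sigma$ injective on $\{0,1\}^{P+1}$, a contradiction. There are $\Omega(\log n/\log P)$ disjoint intervals of this form, and each must contain a memory. ∎

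**Part 3.** We return to the unmodified network. Let $G$ be a smallest non-solvable group in the transition monoid, with identity induced by a nonempty word $e$. It is perfect and has a non-abelian simple quotient $\bar G$. The *label* of a word inducing an element of $G$ is that element's image in $\bar G$.

Choose a state $q$ fixed by $e$ but not by $G$, and a word $\alpha$ reaching it. The stabilizer of $q$ is a proper subgroup, hence solvable, so it does not map onto $\bar G$. Therefore a family of words bearing all labels cannot send $q$ to a single state.

All labels occur at one common length $\ell_0$. Indeed, with $o=|G||e|$, the word $u^{o-1}v^{o-1}uv$ induces a commutator and has length divisible by $|e|$. Concatenate such words and pad with $e$.

Let there be $k\le s$ recurrent neurons, and put $\ell_v=|\bar G|(2P+1)\ell_{v-1}$. Suppose $\ell_k\le n/2$. For each $v$, divide the $\ell_k$ steps after $\alpha$ into *level-$v$ blocks* of length $\ell_v$.

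We give each block a *menu* containing one word for each label. We also perturb the $v$-th recurrent neuron by $O(\eta)$ at the end of each level-$v$ block, by an amount depending only on that block's choice. The invariant is that the first $v$ recurrent neurons have choice-independent values at level-$v$ boundaries. Level zero is already available.

Assume the invariant at level $v-1$. Within each block, the input to the $v$-th recurrent neuron then depends only on that block's choice. Over a *stretch* of $2P$ blocks with labels $g_1,\dots,g_{2P}$, this neuron is updated by
$$z\mapsto\lambda^{2P\ell_{v-1}}z+\sum_if_i(g_i)$$
for some functions $f_i$.

There are more than $2^P$ ways to fill the odd blocks, so two different fillings have contributions within $2\eta$. Let $a\ne a'$ be their first differing labels. Fix all even blocks except the next one, whose label is $b$. The total labels have the form $UabV$ and $Ua'bV'$. If they agreed for every $b$, then $a'^{-1}a$ would be central, which is impossible. So each stretch offers two words with different labels $g,g'$ and contributions within $2\eta$.

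Concatenate $|\bar G|$ stretches, each preceded by one spacer block with a fixed label $c$. Each spacer and stretch turns the set $X$ of attainable labels into $Xcg\cup Xcg'$. If no choice of $c$ enlarges $X$, then $X$ is invariant under all conjugates of $g'g^{-1}$, and simplicity gives $X=\bar G$. Suitable spacers therefore make every label attainable.

The contributions of the resulting words differ by $O(\eta)$, and the permitted perturbation makes them equal. This establishes level $v$.

At level $k$, words with all labels leave the perturbed network in the same state. Two of them lead to different DFA states, so a short suffix produces a wrong verdict. Hence $\ell_k>n/2$, and $k=\Omega(\log n/\log P)$. ∎

### B.4 Proof of Theorem 4.4

**(1) implies (2).** By Facts A.1 and A.2, $L\#$ is defined by a temporal formula whose atoms are letters and residues of $t$ modulo a constant. For each subformula $\phi$ we construct the signal $\gamma^t[\phi\text{ holds at }t]$, for some $\gamma\in(0,1]$.

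Atoms are available with $\gamma=1$, using fixed comparisons on $\omega^t$. Taking a minimum with $\gamma'^t$ lowers the base to any $\gamma'<\gamma$, so subformulas can be given a common base. Conjunction is then a minimum, and negation is subtraction from $\gamma^t$.

For $\phi\,\mathsf S\,\psi$, put $v_t=[\psi]-[\neg\psi\wedge\neg\phi]$. The formula holds exactly when the last nonzero $v_i$ with $i<t$ exists and equals $1$. Feed $\gamma^tv_t$ to a neuron with eigenvalue $\gamma/3$ and subtract its current input. This gives
$$y_t=\gamma^t\sum_{i<t}3^{i-t}v_i .$$
The last nonzero term dominates. So $y_t\ge(\gamma/3)^t$ if the formula holds, and $y_t\le0$ otherwise. The required signal is $\min(\operatorname{ReLU}(y_t),(\gamma/3)^t)$.

For the whole formula $\phi$, output $\gamma^t(2[\phi]-1)$ and apply Lemma B.1 with $\kappa=1/2$.

**(2) implies (3)** because an LRU network is a tame linear RNN.

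The remaining claims rest on the next lemma. The *influence* of a bit is the probability that flipping it changes the quantity under discussion.

**Lemma B.4.** *Fix a tame architecture, $\epsilon>0$, and words $\alpha,y_0,y_1,\beta$ with $|y_0|=|y_1|$. There is $N_0$ such that, for all parameters and all $N\ge N_0$, some bit of a uniform $x\in\{0,1\}^N$ has influence at most $\epsilon$ on the verdict for $\alpha y_{x_1}\cdots y_{x_N}\beta$.*

*Proof.* Write $\lambda_j=|\lambda_j|\omega_j$ with $|\omega_j|=1$. Replace $h^j_t$ by $\omega_j^{-t}h^j_t$, and append the eigenvalues and phases to $\theta_t$. The state now lies in $\mathbb R^{2k}$. Each updated coordinate depends only on itself and earlier coordinates, and is nondecreasing in itself. Both properties survive composition, so they hold for the maps that read $y_0$ and $y_1$.

*A finite cascade.* By Fact A.3, choose a cylindrical partition $\mathcal D_0$ whose cells determine the verdict after $\beta\#$. Recursively choose $\mathcal D_{d+1}$ so that both block maps send each of its cells into a cell of $\mathcal D_d$. Only the parameters of the last $d$ blocks and of $\beta\#$ enter $\mathcal D_d$. Hence $|\mathcal D_d|\le W(d)$, for a bound independent of $N$ and of all parameters.

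Let $X^\ell_d$ be the level-$\ell$ cell of $\mathcal D_d$ containing the state when $d$ blocks remain. By triangularity, $X^\ell_{d+1}$ and the next bit determine $X^\ell_d$. This map weakly preserves the order of cells above a common lower cell. To see this, choose representatives on one vertical line and use monotonicity.

*Induction on the level.* We claim that for all $\ell,d,\epsilon$ there is $d'>d$, independent of the parameters, with the following property. If $N\ge d'$, some bit among the last $d'$, but not among the last $d$, has influence at most $\epsilon$ on $X^\ell_d$. This is trivial for $\ell=0$.

For $\ell>0$, put $W=W(d)$, $\delta=\epsilon/(2W+2)$ and $J=\lceil(4W/\epsilon)^2\rceil$. Apply the induction hypothesis $J$ times. This gives $d=d_0<d_1<\dots<d_J$ and bits $\xi_1,\dots,\xi_J$, written as signs. The bit $\xi_j$ lies among the last $d_j$ but not the last $d_{j-1}$, and has influence at most $\delta$ on $X^{\ell-1}_{d_{j-1}}$.

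Let $s_j=1$ if $\xi_j=1$ gives $X^\ell_{d_{j-1}}$ at least as high a rank as $\xi_j=-1$ does, and let $s_j=-1$ otherwise. The sign $s_j$ does not depend on $\xi_1,\dots,\xi_j$. The variables $s_j\xi_j$ are therefore orthonormal.

Let $Y\le W$ be the rank of $X^\ell_d$, with values $Y^\pm$ when $\xi_j=\pm1$. Suppose the flip leaves $X^{\ell-1}_{d_{j-1}}$ unchanged. Then the lower cells agree from that point on, and order is preserved. So $s_j(Y^+-Y^-)$ is nonnegative, and is at least one if $X^\ell_d$ changes. In the remaining case, which has probability at most $\delta$, it is at least $-W$. Thus
$$\operatorname{Inf}_{\xi_j}(X^\ell_d)\le2\,\mathbb E[s_j\xi_jY]+(W+1)\delta .$$

By Cauchy–Schwarz, $\sum_j\mathbb E[s_j\xi_jY]\le W\sqrt J$. Some $\xi_j$ therefore has influence at most $2W/\sqrt J+\epsilon/2\le\epsilon$. This proves the claim with $d'=d_J$. Taking $\ell=2k$ and $d=0$ proves the lemma. ∎

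**(3) implies (1).** If $L\notin\mathsf{AC}^0$, take a counting witness and set $y_1=u$, $y_0=e$. Flipping a bit changes the correct verdict whenever the other bits sum to $0$ modulo $p$. This has probability $1/p+o(1)$, contradicting Lemma B.4 with $\epsilon=1/(2p)$.

**Accuracy on PARITY.** Take $y_b=b$ and empty $\alpha,\beta$. Pair the words that differ in a bit of influence at most $\epsilon$. On at least a $1-\epsilon$ fraction of the pairs, the two verdicts agree and exactly one is correct. The accuracy is therefore at most $(1+\epsilon)/2$. ∎
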